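# A Strict Multicast Coding Advantage on Random Cubic Graphs When Half of the Vertices Are Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an undirected network the two directions of a link share one capacity, so the minimum $s$-$t$ cut capacities only bound the multicast capacity from above. Simulations, and theorems on dense random graphs, have suggested that routing reaches the multicast capacity of a large random network. We show that this can fail for sparse random graphs. Our graphs have unit link capacities and a specified degree distribution, with degrees between 3 and a constant. Each vertex is a receiver independently with probability $\alpha$. We give an asymptotically exact expression for the capacity with network coding; for cubic graphs its limit is $\min\{2,1+1/(2\alpha)\}$. The main result is that, for cubic graphs and $\alpha=1/2$, fractional routing falls short of this capacity by a positive constant with high probability. The same holds for all sufficiently close values of $\alpha$ and degree distributions. The constant obtained is very small. For cubic graphs the gap vanishes as $\alpha$ tends to 0 or 1.

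## I. Introduction

Many network services deliver the same data from one source to a large number of receivers. In a directed network, network coding achieves the smallest of the minimum $s$-$t$ cut capacities over the receivers $t$ [1]. In an undirected network, the capacity of each link must first be divided between its two directions, and one division has to serve all receivers. If the nodes only copy and forward, the best rate is the value of a fractional packing of Steiner trees. The ratio of the rate with coding to the rate with routing is called the *coding advantage*.

The coding advantage equals 1 for unicast and for broadcast, and it never exceeds 2 [2]. Its supremum over all networks is the integrality gap of the bidirected cut relaxation [3], which lies between $6/5$ [4] and $1.898$ [5]. Advantages are also known for several simultaneous sessions [6], [7]. These lower bounds come from carefully designed networks, and they do not tell us whether coding helps in a typical one.

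Several works address random networks. Ramamoorthy et al. proved concentration of the source-to-receiver maximum flows in weighted random graphs [8]. Fujii and Wadayama, motivated by multicast, bounded the distribution of the minimum $s$-$t$ cut capacity of undirected random graphs with a specified degree distribution [9]. Li, Li and Lau found in simulations that coding rarely improves the multicast rate [10]. Swamy et al. proved that the advantage is $1+o(1)$ on complete graphs with i.i.d. capacities, and asked whether their results extend to sparse random graphs [11].

In this paper, we ask whether coding helps on the ensemble of [9], with unit capacities and degrees between 3 and a constant. We first determine the coding capacity up to $o(1)$ (Theorems 1 and 2), and show that routing nearly attains it when the fraction of receivers is small (Theorem 3). We then prove that coding beats routing by a constant when the graph is cubic or nearly cubic and about half of the vertices are receivers (Theorem 4). We know of no earlier proof of a non-vanishing coding advantage for such an ensemble.

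The advantage has the following origin. At the critical point $\alpha=1/2$, a rate close to 2 forces an almost unique direction on the links. Routing along these directions amounts to properly 2-coloring an auxiliary random graph with about $n/8$ vertices and $n/5$ edges, and that graph is far from bipartite.

The proofs draw on several known ideas. We use Hakimi's orientation criterion [12], and our upper bound is akin to the partition bounds for hypergraphs in [13]. The directions are found by bootstrap percolation, analyzed through a tree recursion as in [14]. Recursions with a continuum of fixed points, like ours, occur for random minimax trees [15]. The link between multicast at rate 2 and graph coloring goes back to [16].

## II. Preliminaries

This section defines the two capacities and the graph ensemble.

### A. Notation and definitions

Let $G=(V,E)$ be an undirected graph with $n$ vertices and $m$ edges of capacity 1. For $S\subseteq V$, let $\partial(S)$ be the cut-set of $S$. Let $m(S)$ be the number of edges with both ends in $S$, and put $m^*(S)=m(S)+|\partial(S)|$. For a function $r$ on $V$, we write $r(S)=\sum_{v\in S}r(v)$.

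The set $T$ of *terminals* consists of a source $s$ and the *receivers*. All other vertices are *relays*.

An *orientation* $x$ assigns capacities $x_{uv},x_{vu}\ge0$ with $x_{uv}+x_{vu}=1$ to the two arcs of each edge $uv$. The total capacity of the arcs entering $S$ satisfies
$$x^{\rm in}(S)=\sum_{v\in S}x^{\rm in}(v)-m(S).\tag{1}$$
*Hakimi's criterion* [12], a consequence of the max-flow min-cut theorem, reads as follows. For $r\ge0$, an orientation with $x^{\rm in}(v)\ge r(v)$ for all $v$ exists if and only if $r(S)\le m^*(S)$ for all $S$.

By [1], [2], the *coding capacity* is
$$\chi=\max_x\ \min\{x^{\rm in}(S): s\notin S,\ S\cap T\ne\emptyset\}.$$
A *Steiner tree* is a subtree of $G$ containing $T$. The *routing capacity* $\pi$ is the largest total weight that can be placed on Steiner trees so that each edge carries weight at most 1. Let $\lambda$ be the smallest minimum $s$-$t$ cut capacity over the receivers $t$. It is shown in [2] that every network satisfies
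$$\lambda/2\le\pi\le\chi\le\lambda,\tag{2}$$
and that $\pi=\chi$ when $T=V$.

### B. Random graphs with specified degree distribution

Fix $\Delta\ge3$ and a degree distribution $d=(d_3,\dots,d_\Delta)$. Let $\delta$ be the smallest $i$ with $d_i>0$. We let $n$ tend to infinity through values for which every $nd_i$ is an integer and $\sum_i ind_i$ is even. The graph $G$ is uniform among the simple graphs in which $nd_i$ prescribed vertices have degree $i$. It is *cubic* if $d_3=1$.

The source is a fixed vertex. Every other vertex is a receiver independently with a fixed probability $\alpha\in(0,1]$. We write *w.h.p.* for "with probability tending to 1".

We use two standard facts about the *pairing model*, in which the half-edges are matched uniformly at random.

- The pairing is simple with probability bounded away from 0, and is then distributed as $G$ [17]. So a property that holds w.h.p. for the pairing also holds w.h.p. for $G$.
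- For each fixed radius, the empirical distribution of balls, with i.i.d. vertex marks, converges in probability to the law of the corresponding ball in a Galton–Watson tree [18]. For fixed $\Delta$, this law is continuous in $(d,\alpha)$. For cubic graphs the tree is the 3-regular tree.

**Lemma 1.** Fix $\eta>0$ and an integer $K$. There are constants $\gamma(\Delta)>0$ and $\kappa_0(\eta,\Delta)>0$ such that w.h.p.:

1. $|\partial(S)|\ge\gamma\min\{|S|,n-|S|\}$ for all $S$;
2. $m(S)\le(1+\eta)|S|$ whenever $|S|\le\kappa_0n$;
3. $m(S)\le|S|$ whenever $|S|\le K$, and at most $\sqrt n$ vertices lie on cycles of length at most $K$.

*Proof.* Item 1 is the known expansion property for minimum degree at least 3 [19]. Put $C_\Delta=3\Delta2^\Delta$, and let $k\le n/\Delta$ and $j\ge k$. In the pairing model, the expected number of $k$-sets with $m(S)\ge j$ is at most
$$\binom nk2^{\Delta k}\Big(\frac{\Delta k}{n}\Big)^j\le C_\Delta^k\Big(\frac{\Delta k}{n}\Big)^{j-k}.\tag{3}$$
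Taking $j=\lfloor(1+\eta)k\rfloor+1$ and summing over $k\le\kappa_0n$ gives item 2. Taking $j=k+1$ and $j=k$ gives item 3. ∎

## III. Coding Capacity

For $R\ge1$, define the *demand* $r_R(v)$ to be $R$ at terminals and 1 at relays. Put
$$D(R)=\max_{S\subseteq V}\big(r_R(S)-m^*(S)\big),\qquad 
\sigma=1+\min_{s\notin S,\ S\cap T\neq\emptyset}\frac{m^*(S)-|S|}{|S\cap T|}.$$

### A. Upper bound

The next lemma explains why a relay may be charged one unit.

**Lemma 2.** Let $y\ge0$ be a function on arcs with $z_{uv}:=1-y_{uv}-y_{vu}\ge0$. Suppose that
$$y_{vw}+y_{wv}\le y^{\rm in}(v)\tag{4}$$
for every relay $v$ and every neighbor $w$ of $v$. Then $x_{uv}=y_{uv}+z_{uv}/2$ is an orientation, and $x^{\rm in}(v)\ge1$ at every relay.

*Proof.* By (4), each edge at a relay $v$ has $z\ge1-y^{\rm in}(v)$. Two of these edges already give $x^{\rm in}(v)\ge y^{\rm in}(v)+(1-y^{\rm in}(v))=1$. ∎

**Lemma 3.** We have $\chi\le\sigma$.

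*Proof.* In an optimal orientation, choose an acyclic flow $f^t$ of value $\chi$ from $s$ to each receiver $t$. Put $y_{uv}=\max_tf^t_{uv}$.

At a relay $v$, conservation and acyclicity give $f^t_{vw}\le\sum_{u\ne w}f^t_{uv}$, so (4) holds. The orientation of Lemma 2 then has $x^{\rm in}\ge1$ at relays and $x^{\rm in}\ge\chi$ at receivers. Summing over a set $S$ with $s\notin S$ yields $\chi|S\cap T|+|S\setminus T|\le m^*(S)$. ∎

### B. Lower bound

On our ensemble, meeting the demands approximately is also sufficient.

**Lemma 4.** For each $\eta\in(0,1/2)$ there is $\kappa(\eta,\Delta)>0$ such that the following holds w.h.p. For every $R\in[1,\delta-1]$ with $D(R)\le\kappa n$,
$$\chi\ge(1-\eta)(R-\eta).$$

*Proof.* Choose $K$ with $\eta\gamma K/2\ge\Delta$, assume the conclusions of Lemma 1, and set $\kappa=\eta\kappa_0/(4\Delta)$. Put $R'=R-\eta$. Since $G$ is connected, $\chi\ge1$, so we may assume $R'>1$.

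Let $W$ be the set of vertices on cycles of length at most $K$. Define $r(v)=\deg v-1-\eta$ on $W$ and $r(v)=r_{R'}(v)$ elsewhere. Then $r_{R'}(v)\le r(v)\le\deg v-1-\eta$ for all $v$.

We first verify Hakimi's criterion for $r$. If $|S|\le\kappa_0n$, then
$$m^*(S)=\sum_{v\in S}\deg v-m(S)\ge r(S).$$
Suppose that a larger set has $r(S)>m^*(S)$. Then $r_{R'}(S)>m^*(S)-\Delta\sqrt n$. Since $m^*(S)\ge3|S|/2$ and $r_{R'}(S)\le|S|+\Delta|S\cap T|$, we get $|S\cap T|\ge\kappa_0n/(3\Delta)$ for large $n$. Thus
$$D(R)\ge\eta|S\cap T|-\Delta\sqrt n>\kappa n,$$
a contradiction. Hence there is an orientation $x$ with $x^{\rm in}\ge r$.

Next let $|S|\le K$ and $t\in S\cap T$. Let $S'$ be the component of $t$ in $G[S]$, so that $x^{\rm in}(S)\ge x^{\rm in}(S')$. If $S'$ spans a tree, (1) gives $x^{\rm in}(S')\ge R'$. Otherwise $m(S')=|S'|$, and $S'\setminus\{t\}$ contains two vertices of $W$, each with $r\ge3/2$. Again (1) gives $x^{\rm in}(S')\ge R'$.

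Put $x'_{uv}=(1-\eta)x_{uv}+\eta/2$ and $R''=(1-\eta)R'$. The preceding paragraph handles sets of size at most $K$, and expansion handles larger ones. We obtain
$$x'^{\,\rm in}(S)\ge R''\quad\text{whenever }S\cap T\ne\emptyset\text{ and }|V\setminus S|>K.\tag{5}$$

It remains to treat the cuts near the source. Let $Z$ be the set of vertices at distance at least $K$ from $s$. For large $n$ we have $|Z|>K$. Since $s\in T$, (5) provides a flow $f\le x'$ of value $R''$ from $Z$ to $s$. Reverse it by setting $x''_{uv}=x'_{uv}-f_{uv}+f_{vu}$.

Let $S$ contain a receiver but not $s$. The net outflow of $f$ from $S$ is nonnegative, so $x''^{\,\rm in}(S)\ge x'^{\,\rm in}(S)$. This is at least $R''$ if $|V\setminus S|>K$. If $|V\setminus S|\le K$, the component of $s$ in $G[V\setminus S]$ avoids $Z$. The reversed flow then carries at least $R''$ from this component into $S$. Therefore $\chi\ge R''$. ∎

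**Theorem 1.** For every degree distribution on $\{3,\dots,\Delta\}$, every $\alpha\in(0,1]$ and every $\eta>0$, w.h.p.
$$\sigma-\eta\le\chi\le\sigma\le\delta-1+\eta.$$

*Proof.* For each fixed $j$, local convergence shows that w.h.p. there is a path of $j$ receivers of degree $\delta$. Its vertex set gives $\sigma\le\delta-1+1/j$.

Let $R=\min\{\sigma,\delta-1\}$. Every set avoiding $s$ satisfies $r_R(S)\le m^*(S)$, so $D(R)\le R$. Now apply Lemma 3, and Lemma 4 with an arbitrarily small parameter. ∎

## IV. Level Structure of Nearly Cubic Graphs

In this section, we construct an orientation that nearly meets the demand $r_2$ when $d_3$ is close to 1 and $\alpha$ is close to $1/2$. All constants in $O(\cdot)$ are absolute.

### A. Levels

Fix a small $\varepsilon>0$ and put $L=\lceil\varepsilon^{-1}\ln\varepsilon^{-1}\rceil$. Let $\theta(v)=1$ for terminals and $\theta(v)=2$ for relays, so that $3-\theta(v)=r_2(v)$.

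Make each vertex a *seed* independently with probability $\varepsilon$, and let $A_0$ be the set of seeds. Obtain $A_{k+1}$ from $A_k$ by adding every vertex $v$ with at least $\theta(v)$ edges into $A_k$. The *level* $\tau(v)$ is the first $k\le L$ with $v\in A_k$, or $L+1$ if there is none.

An edge $uv$ with $\tau(u)<\tau(v)$ is an *upper* edge of $u$ and a *lower* edge of $v$. Its *span* is $\tau(v)-\tau(u)$, and the arc from $u$ to $v$ is *upward*. We need three more terms.

- A vertex $v\ne s$ is *good* if it has degree 3, satisfies $1\le\tau(v)\le L$, and has exactly $\theta(v)$ lower edges and $3-\theta(v)$ upper edges. All other vertices are *bad*.
- An *$h$-chain* is a path $v_0,\dots,v_h$ with $\tau(v_i)=\tau(v_0)+i$ whose internal vertices are good.
- A *junction* is a good receiver whose two upper edges both end at good relays.

**Lemma 5.** Fix $\Delta$, an integer $h\ge2$, and $\varepsilon$ below a suitable absolute constant. If $d_3$ is close enough to 1 and $\alpha$ is close enough to $1/2$, then w.h.p., in the pairing model and hence in $G$:

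- (a) the bad vertices have total degree $O(\varepsilon n)$;
- (b) $O(\sqrt\varepsilon\,n)$ edges have span in $[2,\varepsilon^{-1/2}]$;
- (c) at most $7n/h$ edges are the first edge of an $h$-chain;
- (d) there are at least $0.19n$ junctions;
- (e) the good relays induce a forest with at most $0.13n$ components.

*Proof.* The good relays always induce a forest, because a lowest vertex of a cycle would have two upper edges. Its number of components is its number of vertices minus its number of edges. So every quantity in the lemma is a sum of local statistics of bounded radius. By local convergence and continuity, it suffices to prove the estimates, with room to spare, on the 3-regular tree with $\alpha=1/2$.

For adjacent $u,v$, let $\xi_{u\to v}$ be the time at which $u$ is added when the edge $uv$ is deleted and the process runs forever. A vertex has no influence before it is added. Hence, if $\tau(v)\le L$,
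$$\tau(u)\le k\iff\xi_{u\to v}\le k\qquad\text{for all }k\le\tau(v).\tag{6}$$
A vertex $v$ that is not a seed is added one step after the $\theta(v)$-th smallest of its three incoming values $\xi_{u\to v}$. These values are independent. The tail $p_k=\Pr(\xi_{u\to v}>k)$ satisfies $p_0=1-\varepsilon$ and
$$p_{k+1}=(1-\varepsilon)\Big[\tfrac12p_k^2+\tfrac12\big(2p_k-p_k^2\big)\Big]=(1-\varepsilon)p_k.$$
Thus $p_k=(1-\varepsilon)^{k+1}$. Each value has probability at most $\varepsilon$, and $\Pr(\xi_{u\to v}\ge L)\le\varepsilon$.

*(a).* Suppose that $v$ is not a seed, and that its incoming values are below $L$ and differ pairwise by at least 2. Then $v$ is good by (6). These conditions fail with probability $O(\varepsilon)$.

*(b).* If a good vertex has a lower edge of span in $[2,\varepsilon^{-1/2}]$, two of its incoming values differ by at most $\varepsilon^{-1/2}$. This has probability $O(\sqrt\varepsilon)$. Edges at bad vertices are covered by (a).

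*(c).* Fix adjacent vertices $v_0,v_1$ and root the tree at $v_0$. For any other vertex $u$, write $\xi_u$ for the value it sends to its parent. Define $F_0(u,k)=\{\xi_u>k\}$. Let $F_{j+1}(u,k)$ be the event that $u$ is not a seed and that its children can be named $w,w'$ so that $F_j(w,k+1)$ holds and

- $\xi_{w'}>k+1$ if $u$ is a terminal;
- $\xi_{w'}\le k+1$ if $u$ is a relay.

By induction, $F_j(u,k)$ implies $\xi_u>k$. With $a=\Pr(F_j(w,k+1))$ and $p=p_{k+1}$, it follows that
$$\Pr(F_{j+1}(u,k))\le\tfrac12\big(p^2-(p-a)^2\big)+a(1-p)=a-\frac{a^2}2.$$
The right side is increasing on $[0,1]$, so induction gives $\Pr(F_j(u,k))\le2/(j+2)$ for all $k$.

Suppose that $v_0,v_1,\dots,v_h$ is an $h$-chain with $\tau(v_0)=k$. By (6) and backward induction on $i$, the event $F_{h-i}(v_i,k+i-1)$ holds for $1\le i\le h$. Also $k=\xi_{v_0\to v_1}$, which is independent of the branch at $v_1$. Thus a given arc starts an $h$-chain with probability at most $2/(h+1)$. There are three arcs per vertex, which gives (c).

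*(d).* Put $U=1-p_{\xi_{u\to v}}$. For $k\ge1$,
$$\Pr(u\text{ is a relay},\ \xi_{u\to v}\le k)=\tfrac12\big[\varepsilon+(1-\varepsilon)(1-p_{k-1})^2\big].$$
As $\varepsilon\to0$, the variable $U$ becomes uniform on $[0,1]$, and $\Pr(u\text{ is a relay},\,U\le a)\to a^2/2$. In the limit, $u$ is therefore a relay with conditional probability $a$ given $U=a$.

The upper neighbors of a good receiver are the two that send the largest values. By (a), the density of junctions tends to
$$\frac12\cdot6\int_{0<a<b<c<1}bc\ da\,db\,dc=\frac15 .$$

*(e).* Per vertex there are $1/2$ relays and $\frac32\cdot\frac14=\frac38$ edges between relays. By (a), the density of components is $1/8+O(\varepsilon)$. ∎

Direct every edge of positive span downward, and direct the other edges arbitrarily. Each good vertex $v$ then receives exactly $r_2(v)$. Under the hypotheses of Lemma 5, it follows that w.h.p.
$$D(2)\le2\,\#\{\text{bad vertices}\}=O(\varepsilon n).\tag{7}$$

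### B. Coding capacity of cubic graphs

**Theorem 2.** For random cubic graphs and every $\alpha\in(0,1]$,
$$\chi\to\min\Big\{2,\ 1+\frac1{2\alpha}\Big\}\quad\text{in probability}.$$

*Proof.* The upper bound follows from Theorem 1 and from the choice $S=V\setminus\{s\}$ in the definition of $\sigma$.

For $\alpha=1/2$, (7) holds for every small $\varepsilon$, so $D(2)/n\to0$ in probability. Since $0\le D(2)\le2n$, it also converges in mean. The same holds for $\alpha<1/2$, because $D(2)$ is monotone in $T$.

Let $\alpha>1/2$ and $R=1+1/(2\alpha)$. Form $T'$ by keeping $s$ and keeping each receiver independently with probability $1/(2\alpha)$. Given $G$ and $T$, the demand $r_2$ for $T'$ has mean at least the demand $r_R$ for $T$ at every vertex. A maximum of affine functions is convex, so
$$D_T(R)\le\mathsf E\,[D_{T'}(2)\mid G,T],$$
where the subscript indicates the terminal set. The set $T'$ has the law of the case $\alpha=1/2$, so the right side has mean $o(n)$. In every case Lemma 4 gives the lower bound. ∎

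## V. Routing Capacity

### A. Few receivers

We first show that routing is nearly optimal when $\alpha$ is small.

**Theorem 3.** For every $\Delta$ and $\eta>0$ there is $\alpha_0>0$ such that, for every degree distribution on $\{3,\dots,\Delta\}$ and $0<\alpha\le\alpha_0$, w.h.p. $\pi\ge\delta-1-\eta$.

*Proof.* Fix a large integer $\ell$, put $b=\Delta^{2\ell+1}$, and let $W$ be the set of vertices within distance $\ell$ of $T$. Choose $\alpha_0$ so that $C_\Delta(b\alpha_0)^{1/b}\le1/2$. Then w.h.p. $|W|\le b|T|\le n/\Delta$.

Any $k$-set contains at least $k/b$ vertices whose balls of radius $\ell$ are disjoint, and at most one of these balls contains $s$. Given the graph, the set therefore lies in $W$ with probability at most $(b\alpha)^{k/b-1}$. Multiplying by (3) with $j=k+1$ and summing over $k\le n/\Delta$ gives $O(1/n)$, with a constant depending on the fixed parameters. So w.h.p. each component of $G[W]$ has at most one cycle.

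We can thus direct the edges so that each vertex of $W$ has at most one outgoing arc. Let each vertex of $W$ pick one incoming arc uniformly. Each edge is picked with probability at most $1/(\delta-1)\le1/2$. On each directed cycle of $G[W]$, couple the choices of two vertices so that they never both pick their cycle arc.

Following picked arcs backward from a terminal must lead out of $W$. Hence each terminal lies in a component of picked edges with more than $\ell$ vertices.

Contract these components. By Lemma 1, every cut separating terminals now has at least $\gamma\ell$ edges. By (2), some random Steiner tree of the contracted graph uses each edge with probability at most $2/(\gamma\ell)$. Together with the picked edges, it contains a Steiner tree of $G$. Therefore
$$\pi\ge\Big(\frac1{\delta-1}+\frac2{\gamma\ell}\Big)^{-1},$$
which is at least $\delta-1-\eta$ for large $\ell$. ∎

### B. Rigidity of the orientation

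We return to the setting of Section IV. The following lemma shows that any orientation which nearly meets $r_2$ points downward almost everywhere.

**Lemma 6.** Assume (a)–(c) of Lemma 5. Let $x$ be an orientation with $x^{\rm in}(v)\ge r_2(v)-\varepsilon$ at every good vertex. Then the total capacity $\Gamma$ of its upward arcs satisfies
$$\Gamma\le\frac{7n}h+O\big(h\sqrt\varepsilon\,\ln\varepsilon^{-1}\big)\,n.$$

*Proof.* Let $g$ be the restriction of $x$ to the upward arcs. At a good vertex,
$$x^{\rm in}(v)=r_2(v)+g^{\rm in}(v)-g^{\rm out}(v),\tag{8}$$
so $g^{\rm out}(v)-g^{\rm in}(v)\le\varepsilon$. By (a), the *supply* $\sum_v(g^{\rm out}(v)-g^{\rm in}(v))^+$ is $O(\varepsilon n)$. The supply also equals $\sum_v(g^{\rm in}(v)-g^{\rm out}(v))^+$. Hence
$$\sum_{uv}g_{uv}\big(\tau(v)-\tau(u)\big)=\sum_v\tau(v)\big(g^{\rm in}(v)-g^{\rm out}(v)\big)\le(L+1)\,O(\varepsilon n)=O(n\ln\varepsilon^{-1}).$$

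Write $M=n\sqrt\varepsilon\ln\varepsilon^{-1}$. The last display shows that the arcs of span greater than $\varepsilon^{-1/2}$ carry $O(M)$. By (a) and (b), the other arcs of span at least 2 and the arcs at bad vertices also carry $O(M)$. Delete all these arcs from $g$. The remainder has supply $O(M)$ and is acyclic, so it decomposes into directed paths of total weight $O(M)$.

These paths have good vertices and edges of span 1. On each path, every arc except the last $h-1$ starts an $h$-chain. Arcs that start an $h$-chain carry at most $7n/h$ in total by (c), and the other arcs carry $O(hM)$. ∎

### C. Colorings of the relays

Consider a coloring of the good relays with two colors. An edge of the forest in Lemma 5(e) is *split* if its ends have different colors. A junction is *monochromatic* if its two upper edges end at relays of the same color. Put $\beta=10^{-3}$.

**Lemma 7.** Under the hypotheses of Lemma 5, w.h.p. every coloring has more than $\beta n$ split edges or more than $\beta n$ monochromatic junctions.

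*Proof.* Work in the pairing model, with the terminals and seeds fixed. For $1\le k\le L$, let $J_k$ be the set of junctions of level $k$. Let $P_k$ be the set of their upper half-edges, and $Q_k$ the set of partners of these half-edges.

Replace the pairing between $P_k$ and $Q_k$ by an arbitrary bijection, for every $k$. We claim that no level changes. Suppose that $A_j$ is unchanged, and consider a vertex $v\notin A_j$.

- A half-edge of $v$ in $Q_k$ leads, before and after the change, to a vertex whose original level is $k$.
- If $v$ has a half-edge in $P_k$, then $k>j$. Before and after the change, this half-edge leads to a vertex whose original level exceeds $k$.

So the number of edges from $v$ into $A_j$ is unchanged, and $A_{j+1}$ is unchanged. This proves the claim.

It follows that the good vertices, the forest, and the sets $J_k,P_k,Q_k$ are unchanged as well. These replacements therefore partition the pairings into classes. Within a class, the bijections $P_k\to Q_k$ are independent and uniform. Fix a class in which (d) and (e) hold.

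Fix a coloring, and let $X$ be its number of monochromatic junctions. The colors seen along $P_k$ form a uniform binary word of length $2|J_k|$ with a prescribed number of ones. This is an i.i.d. word of the same density, conditioned on its most likely number of ones. The conditioning event has probability at least $1/(2n+1)$.

Two i.i.d. bits agree with probability at least $1/2$, and $\frac12+\frac12\cdot\frac17=\frac47$. Hence
$$\Pr(X\le\beta n)\le7^{\beta n}\,\mathsf E[7^{-X}]\le7^{\beta n}(2n+1)^L(4/7)^{0.19n}.$$

A coloring is determined by its split edges and one color per component. So at most $2^{(0.13+H(\beta))n}$ colorings have at most $\beta n$ split edges, where $H$ is the binary entropy function. Finally,
$$0.13+H(\beta)+\beta\log_27-0.19\log_2\tfrac74<0.13+0.012+0.003-0.153<0.$$
Since $L$ is fixed, the union bound tends to 0. ∎

### D. Coding advantage

We can now prove the main result.

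**Theorem 4.** There is an absolute constant $c>0$ with the following property. For every $\Delta\ge3$ there is $\eta>0$ such that, if $d_3\ge1-\eta$ and $|\alpha-1/2|\le\eta$, then w.h.p.
$$\pi\le2-2c\qquad\text{and}\qquad\chi\ge2-c.$$
In particular, random cubic graphs with $\alpha=1/2$ satisfy $\chi\to2$ in probability, while $\pi\le2-2c$ w.h.p.

*Proof.* Choose first $h$ and then $\varepsilon$, both absolute constants, so that Lemma 5 applies and the bound in Lemma 6 is at most $\beta n/4$. Put $c=\varepsilon/2$. Take $\eta$ small enough for Lemmas 5 and 7, and assume their conclusions.

Suppose that $\pi\ge2-\varepsilon$, and take a packing of total weight exactly $2-\varepsilon$. Direct each tree away from $s$, and let $y_{uv}$ be the total weight of the trees that use the arc $uv$. For $v\ne s$, the quantity $y^{\rm in}(v)$ is the total weight of the trees containing $v$. Thus (4) holds, and $y^{\rm in}(t)=2-\varepsilon$ at each receiver.

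The orientation $x\ge y$ of Lemma 2 therefore satisfies the hypothesis of Lemma 6. Consequently $\Gamma\le\beta n/4$.

A *fault* of a tree $F$ is one of the following:

- an upward arc used by $F$;
- a pair $(v,e)$, where $v$ is a good relay in $F$ and $e$ is an edge at $v$ that is not in $F$.

Summed over the packing with its weights, the faults of the first kind total at most $\Gamma$. Let $z$ be as in Lemma 2 and $g$ as in Lemma 6. By (8), the faults of the second kind at a good relay $v$ total
$$\sum_{e\ni v}\big(y^{\rm in}(v)-1+z_e\big)\le3\big(x^{\rm in}(v)-1\big)\le3g^{\rm in}(v).$$
All faults together thus total at most $4\Gamma\le\beta n$. The packing has weight at least 1, so some tree $F$ has at most $\beta n$ faults.

Color each good relay according to whether it belongs to $F$. A split edge is not in $F$ but has an end in $F$, so it carries a fault.

Now let $t$ be a monochromatic junction, and suppose that $F$ uses no edge at $t$ upward. The unique arc of $F$ entering $t$ must lie on an upper edge of $t$. The other upper edge $e'$ is not in $F$, because it can neither enter $t$ nor leave $t$ upward. The relay on the entering arc belongs to $F$. Since $t$ is monochromatic, the relay $w'$ on $e'$ belongs to $F$ too, and $(w',e')$ is a fault.

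Hence every monochromatic junction has a fault on one of its edges. No two junctions are adjacent, so these faults are distinct. The coloring therefore has at most $\beta n$ split edges and at most $\beta n$ monochromatic junctions. This contradicts Lemma 7, and so $\pi\le2-2c$.

For the coding capacity, let $\kappa=\kappa(c/3,\Delta)$ be given by Lemma 4. Apply (7) with a second, smaller seed density, and decrease $\eta$ accordingly. Then w.h.p. $D(2)\le\kappa n$. Since $\delta=3$, Lemma 4 gives $\chi\ge(1-c/3)(2-c/3)\ge2-c$. ∎

## VI. Numerical Example

The table lists the limiting values and bounds for random cubic graphs, with $n\to\infty$ taken first. The entries come from the theorems above; no simulation is involved. We have $\lambda=3$ because random cubic graphs are w.h.p. 3-connected [17]. Since a spanning tree is a Steiner tree, $\pi$ is at least the broadcast capacity, which tends to $3/2$ by [2] and Theorem 2.

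| $\alpha$ | $\to0$ | $1/2$ | $3/4$ | $\to1$ |
|---|---|---|---|---|
| minimum cut $\lambda$ | $3$ | $3$ | $3$ | $3$ |
| coding $\chi$ | $2$ | $2$ | $5/3$ | $3/2$ |
| routing $\pi$ | $2$ | in $[3/2,\,2-2c]$ | in $[3/2,\,5/3]$ | $3/2$ |

The coding advantage thus tends to 1 at both ends and is bounded away from 1 at $\alpha=1/2$. The constant $c$ produced by our proof is extremely small, and we have not tried to optimize it.

The sparse and dense degree distributions used in the experiments of [9] have $\delta=3$ and $\delta=7$. By Theorems 1 and 3, both capacities tend to 2 in the sparse case and to 6 in the dense case as $\alpha\to0$.

## VII. Conclusion

We have determined the asymptotic multicast capacity of unit-capacity random graphs with a specified degree distribution and degrees between 3 and a constant. Routing nearly attains this capacity when the receivers are rare. It fails to do so by a constant when the graph is nearly cubic and about half of the vertices are receivers. The absence of a coding advantage on dense random graphs therefore does not extend to all sparse ensembles. The true size of the gap, the range of $\alpha$ on which it is positive, and its existence for regular graphs of degree at least 4 remain open.
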